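# Partially Observed Markov Decision Process Multiarmed Bandits—Sharp Comparisons of the Gittins Index

Claude

*Autonomous unpublished manuscript*

We study multiarmed bandits whose projects are partially observed Markov decision processes (POMDPs) with increasing rewards and totally positive of order 2 (TP2) transition and observation matrices. Krishnamurthy and Wahlberg showed that the Gittins index of such a project increases with the information state in the monotone likelihood ratio (MLR) order. Under the same assumptions, we determine the exact worst-case ratio between the indices of any two information states. In particular, the index increases in the hazard rate order, and no weaker order works for the whole class. We then allow the projects to differ, and show that Lehmann's order is necessary and sufficient for one TP2 sensor always to yield at least the index of another. When the hidden state is static, the exact ratio is found for each discount factor.

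*Key words:* multiarmed bandits; partially observed Markov decision process; Gittins index; hazard rate order; Lehmann order; opportunistic scheduling

## 1. Introduction

In a multiarmed bandit, a controller works on one of several projects at each time while the others stay frozen. With discounted rewards, it is optimal to choose a project with the largest Gittins index (Gittins [3], Whittle [19]). If each project is a hidden Markov model, the index is a function on a simplex of posterior distributions, and evaluating it requires solving a POMDP. It is therefore useful to be able to rank indices without computing them.

Krishnamurthy and Wahlberg [10, Theorem 4.1] gave such a ranking, building on Lovejoy [13]. For increasing rewards and TP2 matrices, they proved that the index is MLR increasing. Hence, if the projects are identical and their information states are MLR comparable, it is optimal to select the largest state. Both requirements are restrictive. For instance, two independent uniformly distributed information states on $N$ points are MLR comparable with probability only $2/N!$.

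The MLR order is the standard tool for such results; see Rieder [16], Krishnamurthy [6] and, for recent work on restless bandits, Krishna et al. [5]. Ulu and Smith [18] showed in a technology adoption model that it cannot be replaced by first-order stochastic dominance. Different POMDPs are usually compared through Blackwell dominance of their sensors and copositive dominance of their transition matrices (Krishnamurthy [6], Krishnamurthy and Pareek [9]).

Lehmann's [12] order ranks more TP2 sensors than Blackwell's, and is well understood for monotone decisions based on one signal (Quah and Strulovici [15]). Krishnamurthy [7, 8] proposed its use for POMDPs. The POMDP result of [8] concerns two states. The preprint [7] makes broader claims, about Lehmann's order and about first-order monotonicity with three states. These do not hold as stated (Remark 5.1), and we do not use them.

### 1.1. Main results

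#### 1.1.1. Comparing information states

Let $\gamma$ be the Gittins index, and write $\bar x_k=\sum_{i\ge k}x(i)$. Under the assumptions of [10], we prove that all information states $x,z$ satisfy

$$\gamma(x)\ge\rho(x,z)\,\gamma(z),\qquad \rho(x,z)=\min_{k\le l}\frac{\bar x_l/\bar x_k}{\bar z_l/\bar z_k}.$$

This is Theorem 4.1; Definition 4.1 covers vanishing tails. The constant is best possible for every pair $x,z$ (Theorem 4.2). It equals one exactly when $x$ dominates $z$ in the hazard rate order. The probability that two random states can be ranked thus rises from $2/N!$ to $2^{2-N}$, and no further pair can be ranked from these assumptions alone. For a static hidden state, Theorem 4.3 gives the best constant at each discount factor.

#### 1.1.2. Comparing different projects

The same inequality holds between two projects if the first has larger rewards, better transitions in the hazard rate sense, and a better sensor in Lehmann's sense. Only one of them needs increasing rewards and a TP2 transition matrix. The condition on the sensors cannot be weakened. The comparison also extends to the optimal reward of the entire bandit (Corollary 4.1).

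The usual induction does not prove these results, because Bayes' rule does not preserve the hazard rate order. In §3, we instead study the reward earned when the stopping rule for one information state is used at another. Section 4 derives the comparisons, and §5 gives examples.

## 2. The POMDP multiarmed bandit problem

There are $P$ independent projects and a discount factor $\beta\in(0,1)$. A project is a triple $(A,B,R)$ with hidden states $1,\dots,N$. Here $A=(a_{ij})$ is a transition matrix, $B=(b_{im})$ is an observation matrix (a *sensor*) on a finite ordered alphabet, and $R\ge0$ is a reward vector.

A project that is selected in state $i$ earns $R(i)$, moves to $j$ with probability $a_{ij}$, and then emits the symbol $m$ with probability $b_{jm}$. The controller sees only the symbols and maximizes the expected discounted reward. We denote the optimal reward by $J^*$. A prime denotes transposition, $e_i$ is the $i$th unit vector, and "increasing" means nondecreasing.

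### 2.1. Information state formulation

The information state of a project is the posterior distribution of its hidden state. It lies in the simplex $\mathcal X\subset\mathbb R^N$. Let $B(m)=\operatorname{diag}(b_{1m},\dots,b_{Nm})$. After symbol $m$, the information state $x$ is replaced by the normalization of $B(m)A'x$.

We extend each function $W$ on $\mathcal X$ to $\mathbb R_+^N$ by $W(cx)=cW(x)$ for $c\ge0$. The expected value of $W$ after one observation from a sensor $C$ is then

$$H_CW(x)=\sum_mW(C(m)x).$$

For a retirement reward $M\ge0$, let $V(\cdot,M)$ be the bounded solution on $\mathcal X$ of

$$V(x,M)=\max\{M,\ R'x+\beta H_BV(A'x,M)\}.\tag{1}$$

The Gittins index is $\gamma(x)=\min\{M\ge0:V(x,M)=M\}$. The function $V(x,M)-M$ is nonnegative, continuous and nonincreasing in $M$, so

$$V(x,M)>M\iff M<\gamma(x).\tag{2}$$

## 3. Value iteration and its supporting vectors

Fix a project and $M\ge0$; we often omit the argument $M$. On $\mathcal X$, value iteration reads

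$$V_0=M,\qquad Q_n(x)=R'x+\beta H_BV_n(A'x),\qquad V_{n+1}=\max\{M,Q_n\}.\tag{3}$$

By contraction, $V_n\to V$. Each $V_n$ and $Q_n$ is a maximum of finitely many linear forms (Smallwood and Sondik [17]) and depends continuously on $B$. If $s_t$ denotes the hidden state after $t$ selections, then

$$V_n(x,M)=\max_{0\le\tau\le n}\mathbf E_x\Big[\sum_{t<\tau}\beta^tR(s_t)+\beta^\tau M\Big],\tag{4}$$

where $\tau$ ranges over the stopping times of the observations.

**Definition 3.1.** For nonzero $x,z\ge0$, write $x\ge_r z$ (MLR order) if $x(j)z(i)\ge x(i)z(j)$ for all $i<j$. For probability vectors, write $x\ge_s z$ (first-order dominance) if $\bar x_k\ge\bar z_k$ for all $k$. A nonnegative matrix is TP2 if its $2\times2$ minors are nonnegative.

The assumptions of [10] are as follows.

**Assumption (A1).** $R(i)$ is increasing in $i$.

**Assumption (A2).** $A$ is TP2.

**Assumption (A3).** $B$ is TP2; equivalently, its rows are MLR increasing.

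We use the following standard facts (Lovejoy [13], Müller and Stoyan [14]).

**Lemma 3.1.**

(i) *The order $\ge_r$ is transitive, and on probability vectors it implies $\ge_s$.*

(ii) *Products of TP2 matrices are TP2. If $C$ is TP2 and stochastic, then $x\ge_r z$ implies $C'x\ge_r C'z$.*

(iii) *Let $B$ be TP2 with positive entries, and let $x^{[m]}$ be the normalization of $B(m)x$. Then $x^{[m+1]}\ge_r x^{[m]}$, and $x\ge_r z$ implies $x^{[m]}\ge_r z^{[m]}$.*

Zero entries of sensors are handled by approximation. For $0<\epsilon<1$, let $K_\epsilon$ be the square matrix $(\epsilon^{(m-j)^2})_{m,j}$ with its rows normalized. It is positive and TP2, and tends to the identity as $\epsilon\downarrow0$. Every TP2 sensor $B$ is therefore the limit of the positive TP2 sensors $BK_\epsilon$.

### 3.1. Ordering of the supporting vectors

A map $a:\mathcal X\to\mathbb R^N$ *supports* $W$ if $a(z)'x\le W(x)$ for all $x,z\in\mathcal X$, with equality when $x=z$. Call $a$ *ordered* if, for points of $\mathcal X$,

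$$\hat x\ge_r x\ge_r z\ \Longrightarrow\ a(z)'\hat x\ge a(z)'x,\tag{5}$$

$$x\ge_r\hat z\ge_r z\ \Longrightarrow\ a(\hat z)'x\ge a(z)'x.\tag{6}$$

Below, $a(z)'x$ is the reward of the rule designed for $z$ when the true distribution is $x$. Both properties concern a pessimistic controller. Its reward rises if the truth improves (5), and also if its belief moves toward the truth (6).

For positive $B$, put $\alpha_0(z)=M\mathbf 1$ and define

$$g_n(z)=\sum_mB(m)\alpha_n(z^{[m]}),\qquad c_n(z)=R+\beta A\,g_n(A'z),$$

$$\alpha_{n+1}(z)=\begin{cases}c_n(z)&\text{if }Q_n(z)>M,\\ M\mathbf 1&\text{otherwise.}\end{cases}\tag{7}$$

By induction on (3), the maps $\alpha_n$, $g_n$ and $c_n$ support $V_n$, $H_BV_n$ and $Q_n$, respectively.

**Lemma 3.2.** *Assume (A1)–(A3), with $B$ positive. Then $\alpha_n$, $g_n$ and $c_n$ are ordered, and $Q_n$ is MLR increasing.*

**Proof.** The map $\alpha_0$ is ordered. Suppose that $\alpha_n$ is ordered. We have

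$$g_n(z)'x=\sum_m(B'x)(m)\;\alpha_n(z^{[m]})'x^{[m]}.$$

Property (6) for $g_n$ follows term by term from Lemma 3.1(iii).

For (5), let $\hat x\ge_r x\ge_r z$ and put $\phi(m)=\alpha_n(z^{[m]})'x^{[m]}$. Then

$$\phi(m+1)\ge\alpha_n(z^{[m]})'x^{[m+1]}\ge\phi(m).$$

The first inequality is (6) applied to $x^{[m+1]}\ge_r z^{[m+1]}\ge_r z^{[m]}$. The second is (5) applied to $x^{[m+1]}\ge_r x^{[m]}\ge_r z^{[m]}$. Now use (5) for $\hat x^{[m]}\ge_r x^{[m]}\ge_r z^{[m]}$, and then $B'\hat x\ge_s B'x$, to get

$$g_n(z)'\hat x\ge\sum_m(B'\hat x)(m)\phi(m)\ge\sum_m(B'x)(m)\phi(m)=g_n(z)'x.$$

So $g_n$ is ordered. Since $c_n(z)'x=R'x+\beta g_n(A'z)'A'x$, Assumptions (A1), (A2) and Lemma 3.1 show that $c_n$ is ordered. For $\hat z\ge_r z$ it follows that

$$Q_n(\hat z)\ge c_n(z)'\hat z\ge c_n(z)'z=Q_n(z).$$

It remains to treat $\alpha_{n+1}$. Property (5) holds in both branches of (7), and (6) holds if $z$ and $\hat z$ use the same branch. Since $Q_n$ is MLR increasing, the only other case is $Q_n(\hat z)>M\ge Q_n(z)$. In that case, for $x\ge_r\hat z$,

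$$\alpha_{n+1}(\hat z)'x=c_n(\hat z)'x\ge c_n(\hat z)'\hat z>M=\alpha_{n+1}(z)'x.\qquad\square$$

The next lemma uses a classical coupling argument; compare Lehmann [11].

**Lemma 3.3.** *Assume (A1)–(A3), and fix $z,M,n$. There is a stopping time $\tau$ attaining $V_n(z,M)$ in (4) such that*

$$f(i)=\mathbf E_{e_i}\sum_{t<\tau}\beta^tR(s_t)$$

*is nonnegative and increasing, and $h(i)=\mathbf E_{e_i}\beta^\tau$ is nonincreasing.*

**Proof.** Suppose first that $B$ is positive. Let $z_t$ be the information state after $t$ observations, starting from $z$. By Lemma 3.1, it is MLR increasing in each observation. It is optimal to stop at the first $t<n$ with $Q_{n-t-1}(z_t)\le M$, and at $n$ if there is no such $t$. By Lemma 3.2, this $\tau$ is increasing in each observation.

For general $B$, apply this to $BK_\epsilon$. There are finitely many stopping rules with horizon $n$, so one increasing rule is optimal along a sequence $\epsilon\downarrow0$. By continuity it is optimal for $B$.

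The rows of $A$ and of $B$ increase in $\ge_s$. Generate paths from initial states $i<j$ by applying quantile functions to common uniform random variables. The path from $j$ then has weakly larger states and observations at all times, and hence a weakly larger $\tau$. Since $R$ is nonnegative and increasing, both claims follow. $\square$

## 4. Structural results for the Gittins index

We first prove the comparison theorem, then show that it is sharp, and finally refine it for static hidden states.

### 4.1. Comparison of information states and projects

**Definition 4.1.**

(i) For $x,z\in\mathcal X$, let $\rho(x,z)$ be the largest $\rho\in[0,1]$ such that

$$\bar x_l\,\bar z_k\ge\rho\,\bar x_k\,\bar z_l\qquad\text{for all }k<l.$$

(ii) Write $x\ge_h z$ if $\rho(x,z)=1$. This is the hazard rate order. It suffices to check $l=k+1$, and $x\ge_r z\Rightarrow x\ge_h z\Rightarrow x\ge_s z$ (Müller and Stoyan [14]).

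(iii) For a sensor $C=(c_{im})$, $i<N$ and $\lambda\in[0,1]$, put

$$D_i(C,\lambda)=\sum_m\big((1-\lambda)c_{i+1,m}-\lambda c_{im}\big)^+.$$

For TP2 sensors, possibly with different alphabets, write $C\ge_L\tilde C$ if $D_i(C,\lambda)\ge D_i(\tilde C,\lambda)$ for all $i,\lambda$.

Part (iii) says that $C$ is at least as good as $\tilde C$ for testing each state against its neighbor. This is the pairwise form of Lehmann's order (see Jewitt [4]). The proofs use only the definition above.

**Theorem 4.1.** *Let $(A,B,R)$ and $(\tilde A,\tilde B,\tilde R)$ be projects with $N$ states. Suppose that both satisfy (A3), at least one satisfies (A1) and (A2), and the following hold.*

**Assumption (A4).** $R(i)\ge\tilde R(i)$ *for all $i$.*

**Assumption (A5).** $A'x\ge_h\tilde A'x$ *for all $x\in\mathcal X$.*

**Assumption (A6).** $B\ge_L\tilde B$.

*(We then say that the first project dominates the second.) For all $x,z\in\mathcal X$, $M\ge0$ and $0\le\rho\le\rho(x,z)$,*

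$$V(x,\rho M)\ge\rho\,\tilde V(z,M)\qquad\text{and}\qquad\gamma(x)\ge\rho(x,z)\,\tilde\gamma(z).\tag{8}$$

*In particular, under (A1)–(A3) the Gittins index is increasing in the hazard rate order. If project $p$ dominates every other project $q$, and the current information states satisfy $x^{(p)}\ge_h x^{(q)}$ for all $q$, then it is optimal to work on $p$.*

Identical projects satisfy (A4)–(A6) trivially, so this contains [10, Theorem 4.1]. The proof uses two lemmas, one for each of the properties (5) and (6).

**Lemma 4.1.** *Under (A1)–(A3), $V_n$ and $H_BV_n$ are increasing in $\ge_h$.*

**Proof.** By continuity we may take $B$ positive. Let $W$ be either function. It is convex, and by Lemma 3.2 it has an ordered supporting map $a$.

Let $x\wedge j$ be the distribution of $\min(s,j)$ when $s$ has distribution $x$. For $i\ge j$ we have $e_i\ge_r e_j\ge_r x\wedge j$. By (5), entry $i$ of $a(x\wedge j)$ is at least entry $j$. Therefore

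$$W(x)\ge a(x\wedge j)'x\ge a(x\wedge j)'(x\wedge j)=W(x\wedge j).\tag{9}$$

Now let $x\ge_h z$. Put $r_j=\bar z_j/\bar x_j$ if $\bar x_j>0$. Put $r_j=0$ if $\bar x_j=0$, in which case $\bar z_j=0$ too, and put $r_{N+1}=0$. Then $1=r_1\ge r_2\ge\dots\ge r_{N+1}$, and

$$z=\sum_{j=1}^N(r_j-r_{j+1})\,(x\wedge j),$$

because the $k$th tail of the right side is $r_k\bar x_k=\bar z_k$. Convexity and (9) give $W(z)\le W(x)$. $\square$

For the second lemma, we deform one sensor into the other through TP2 experiments and check the sign of the first variation. Cheng and Kim [2] used this strategy to characterize the differentiable functions of an experiment that respect Lehmann's order. Since $V_n$ is not differentiable, we give a direct argument, in which (6) supplies the sign.

**Lemma 4.2.** *Assume (A1)–(A3). If $C\ge_L\tilde C$ are TP2 sensors, then $H_CV_n\ge H_{\tilde C}V_n$.*

**Proof.** Fix $x\in\mathcal X$. By continuity we may assume that the sensor $B$ defining $V_n$ is positive. Extend $\alpha_n$ by $\alpha_n(cz)=\alpha_n(z)$ for $c>0$. Then (6) holds for all nonzero nonnegative vectors. We write $\odot$ for the entrywise product.

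*Step 1: Reduction to positive sensors.* Consider the convex polygons

$$Z_i(C)=\Big\{\sum_m\varphi_m\,(c_{im},c_{i+1,m}):0\le\varphi_m\le1\Big\}\subseteq[0,1]^2.$$

Each contains $(0,0)$ and $(1,1)$, is symmetric about $(\frac12,\frac12)$, and has support function $D_i(C,\lambda)$ in the direction $(-\lambda,1-\lambda)$. Hence $C\ge_L\tilde C$ if and only if $Z_i(C)\supseteq Z_i(\tilde C)$ for all $i$.

Fix $\epsilon$. We claim that $CK_\delta\ge_L\tilde CK_\epsilon$ for all small $\delta$. If rows $i$ and $i+1$ of $\tilde C$ agree, then $Z_i(\tilde CK_\epsilon)$ is the diagonal, and the inclusion is automatic. Otherwise these rows are linearly independent. The matrix $K_\epsilon$ maps each nonconstant $0$–$1$ vector into the open unit cube. So every vertex of $Z_i(\tilde CK_\epsilon)$ other than $(0,0)$ and $(1,1)$ is interior to $Z_i(\tilde C)$, and hence to $Z_i(C)$. The convex sets $Z_i(CK_\delta)$ converge to $Z_i(C)$, so they contain these finitely many vertices for small $\delta$. This proves the claim.

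Letting $\delta\downarrow0$ and then $\epsilon\downarrow0$, we see that it suffices to treat positive $C$ and $\tilde C$.

*Step 2: An integral representation.* Let $\psi_i:[0,1]\to[0,1]$ be the piecewise linear function through the origin and the points $(\sum_{j\le m}c_{ij},\sum_{j\le m}c_{i+1,j})$. Its slopes $c_{i+1,m}/c_{im}$ are positive and increasing in $m$. So $\psi_i$ is convex, and its graph is the lower boundary of $Z_i(C)$. Define $\tilde\psi_i$ from $\tilde C$ in the same way. Then $\psi_i\le\tilde\psi_i$.

Given $\psi=(\psi_1,\dots,\psi_{N-1})$, put

$$F_1(u)=u,\qquad F_{i+1}(u)=\psi_i(F_i(u)),\qquad I(\psi)=\int_0^1V_n\big(x\odot\partial_uF(u)\big)\,du.\tag{10}$$

On the $m$th of the successive intervals of lengths $c_{11},c_{12},\dots$, we have $\partial_uF_i=c_{im}/c_{1m}$. By homogeneity, $I(\psi)=H_CV_n(x)$. Likewise $I(\tilde\psi)=H_{\tilde C}V_n(x)$.

Replace all $\psi_i,\tilde\psi_i$ by their Bernstein polynomials of a common degree. This preserves convexity, the endpoint values and the inequalities $\psi_i\le\tilde\psi_i$. Each derivative stays between the least and greatest original slopes. As the degree grows, the polynomials converge uniformly, and by convexity their derivatives converge locally uniformly away from the breakpoints. By the chain rule and dominated convergence, the integrals in (10) converge.

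It is thus enough to prove $I(\psi)\ge I(\tilde\psi)$ when $\psi_i\le\tilde\psi_i$ are polynomials that fix $0$ and $1$, and are convex with positive derivative on $[0,1]$.

*Step 3: Interpolation.* For $\kappa\in[0,1]$, let $\psi^\kappa=(1-\kappa)\tilde\psi+\kappa\psi$, and define $F^\kappa$ by (10). It is polynomial in $(\kappa,u)$. Fix $\kappa<1$ and put

$$\zeta(u)=x\odot\partial_uF^\kappa(u),\qquad \eta_i(u)=-\frac{\partial_\kappa F_i^\kappa(u)}{\partial_uF_i^\kappa(u)}.$$

The ratio $\partial_uF_{i+1}^\kappa/\partial_uF_i^\kappa$ is the derivative of $\psi_i^\kappa$ at $F_i^\kappa(u)$, which increases with $u$. So $\zeta(u)$ is MLR increasing in $u$. The chain rule also gives

$$\eta_1=0,\qquad\eta_{i+1}=\eta_i+\frac{(\tilde\psi_i-\psi_i)(F_i^\kappa)}{\partial_uF_{i+1}^\kappa}\ge\eta_i.$$

Thus each vector $\eta(u)$ is nonnegative and increasing.

By induction on (7), $\alpha_n(z)$ is determined by the signs of finitely many linear forms in $z$. Along $\zeta(u)$, these forms are polynomials in $u$. Hence there are points $0=u_0<\dots<u_d=1$ such that $\alpha_n(\zeta(u))$ equals a constant vector $a_j$ on $(u_{j-1},u_j)$.

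Let $1\le j<d$ and $u_{j-1}<u<u_j<\hat u<u_{j+1}$. The vector $\eta(u_j)\odot\zeta(\hat u)$ is either zero or satisfies

$$\eta(u_j)\odot\zeta(\hat u)\ge_r\zeta(\hat u)\ge_r\zeta(u).$$

Applying (6) and letting $\hat u\downarrow u_j$, we obtain

$$(a_{j+1}-a_j)'\big(\eta(u_j)\odot\zeta(u_j)\big)\ge0.\tag{11}$$

Keep the $u_j$ and $a_j$ fixed. Since $\alpha_n$ supports $V_n$, for every $\sigma\in[0,1]$,

$$I(\psi^\sigma)\ge\ell(\sigma):=\sum_{j=1}^da_j'\Big(x\odot\big(F^\sigma(u_j)-F^\sigma(u_{j-1})\big)\Big),$$

with equality at $\sigma=\kappa$. The vectors $F^\sigma(0)$ and $F^\sigma(1)$ do not depend on $\sigma$. Summation by parts therefore shows that the derivative of $\ell$ at $\kappa$ is the sum over $j$ of the left sides of (11), which is nonnegative.

So the continuous function $\kappa\mapsto I(\psi^\kappa)$ has a nonnegative lower right Dini derivative at every point of $[0,1)$. It is therefore increasing, and $I(\psi)\ge I(\tilde\psi)$. $\square$

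**Proof of Theorem 4.1.** *Step 1: One project.* Consider a project satisfying (A1)–(A3). Let $L$ be the largest state in the support of $z$, and define

$$\bar v_l=\max_{k\le l}\frac{\bar x_k\bar z_l}{\bar z_k}\quad(l\le L),\qquad \bar v_l=\bar x_l\quad(l>L).$$

Then $\bar v_1=1$ and $\bar v_l\ge\bar x_l$. For $l<L$ we have $\bar v_{l+1}=\max\{\bar x_{l+1},\bar v_l\bar z_{l+1}/\bar z_l\}\le\bar v_l$. For $l\ge L$ we have $\bar v_{l+1}=\bar x_{l+1}\le\bar v_l$. So these numbers are the tails of some $v\in\mathcal X$.

Since $\bar v_l/\bar z_l$ increases on $l\le L$, we have $v\ge_h z$. The definition of $\rho(x,z)$ gives

$$\rho\,\bar v_l\le\bar x_l\le\bar v_l\qquad\text{for all }l.\tag{12}$$

Take $\tau,f,h$ from Lemma 3.3 for $v,M,n$. The vector $f$ is a nonnegative combination of indicators of upper sets, so (12) gives $f'x\ge\rho f'v$. Since $h$ is nonincreasing, (12) also gives $h'x\ge h'v$. Using the rule $\tau$ at $x$, and then Lemma 4.1, we get

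$$V_n(x,\rho M)\ge f'x+\rho M\,h'x\ge\rho V_n(v,M)\ge\rho V_n(z,M).\tag{13}$$

*Step 2: Two projects.* We show by induction that $\tilde V_n\le V_n$ for each $M$. This is clear for $n=0$. Suppose it holds for $n$. If the first project satisfies (A1) and (A2), then the induction hypothesis, Lemma 4.2 and Lemma 4.1 give, in this order,

$$H_{\tilde B}\tilde V_n(\tilde A'x)\le H_{\tilde B}V_n(\tilde A'x)\le H_BV_n(\tilde A'x)\le H_BV_n(A'x).$$

If the second project satisfies (A1) and (A2), use the same three facts in reverse order:

$$H_{\tilde B}\tilde V_n(\tilde A'x)\le H_{\tilde B}\tilde V_n(A'x)\le H_B\tilde V_n(A'x)\le H_BV_n(A'x).$$

In either case, (A4) and (3) give $\tilde V_{n+1}\le V_{n+1}$.

*Step 3: The indices.* Apply (13) to whichever project satisfies (A1)–(A3), combine it with Step 2, and let $n\to\infty$. This proves the first inequality in (8).

For the second, we may assume $\rho=\rho(x,z)>0$. If $0\le M<\tilde\gamma(z)$, then (2) gives $V(x,\rho M)\ge\rho\tilde V(z,M)>\rho M$, so $\gamma(x)>\rho M$. Hence $\gamma(x)\ge\rho\tilde\gamma(z)$. The last assertion of the theorem follows from the optimality of the index rule. $\square$

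**Corollary 4.1.** *Suppose that, for each $p$, project $p$ of one bandit dominates project $p$ of another. Then*

$$J^*(x^{(1)},\dots,x^{(P)})\ge\Big(\min_p\rho(x^{(p)},z^{(p)})\Big)\,\tilde J^*(z^{(1)},\dots,z^{(P)}).$$

**Proof.** Let $\rho$ be the minimum, which we may take to be positive. Multiply all rewards of the second bandit by $\rho$. Its optimal reward becomes $\rho\tilde J^*$. Its retirement values become $\rho\tilde V^{(p)}(z^{(p)},M/\rho)$, which are at most $V^{(p)}(x^{(p)},M)$ by (8).

Let $(1-\beta)\bar M$ bound all the rewards. Whittle's [19] formula states that

$$J^*=\bar M-\int_0^{\bar M}\prod_p\partial_MV^{(p)}(x^{(p)},M)\,dM.$$

Each factor, taken as a right derivative, is nonnegative and increasing in $M$.

Replace the projects of the rescaled bandit by those of the first, one at a time. In one replacement, let $\Delta(M)\ge0$ be the increase in retirement value, and let $G(M)$ be the product of the other factors. Since $\Delta(\bar M)=0$, integration by parts shows that the optimal reward changes by

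$$\Delta(0)G(0)+\int_{(0,\bar M]}\Delta\,dG\ge0.\qquad\square$$

#### 4.1.1. Discussion

In the interior of $\mathcal X$, the hazard rate order is the coordinatewise order on the $N-1$ ratios $\bar x_{k+1}/\bar x_k$. It can thus be checked in $O(N)$ operations.

If $x$ and $z$ are independent and uniform on $\mathcal X$, these ratios are independent by the stick-breaking representation of the Dirichlet distribution. So $x$ and $z$ are hazard rate comparable with probability $2^{2-N}$. The ratios $x(i)/z(i)$ are exchangeable, which gives the probability $2/N!$ for the MLR order.

Assumption (A5) follows from the copositive dominance of [6, 9], which requires $A'x\ge_r\tilde A'x$ for all $x$. It also holds if $\tilde A$ makes an $A$-transition and then replaces the state $s$ by $\min(s,\xi)$, for an arbitrary independent shock $\xi\in\{1,\dots,N\}$. This operation multiplies the $k$th tail by $\mathbf P(\xi\ge k)$, which is nonincreasing in $k$.

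### 4.2. Sharpness of the comparison

**Theorem 4.2.**

(i) *For all $x,z\in\mathcal X$,*

$$\inf\frac{\gamma(x)}{\gamma(z)}=\rho(x,z),$$

*where the infimum is over $\beta\in(0,1)$ and all $N$-state projects satisfying (A1)–(A3) with $\gamma(z)>0$. Hence $\gamma(x)\ge\gamma(z)$ for all such models if and only if $x\ge_h z$.*

(ii) *Fix $\beta\in(0,1)$, and suppose that $x\ge_h z$ fails. Add two states below $1$ and one above $N$, each with probability zero under $x$ and $z$. Then some project on these states satisfies (A1)–(A3) and has $\gamma(x)<\gamma(z)$.*

(iii) *Fix $\beta\in(0,1)$ and TP2 sensors $B,\tilde B$. The index of $(A,B,R)$ is everywhere at least that of $(A,\tilde B,R)$, for all $R$ and $A$ satisfying (A1) and (A2), if and only if $B\ge_L\tilde B$.*

**Proof.** (i) Theorem 4.1 gives the lower bound. If $\rho(x,z)=1$, a positive constant reward attains it.

For $k<l$, consider the project with $A=I$ and $R(i)=\mathbf 1\{i\ge l\}$ whose sensor reports $\mathbf 1\{i\ge k\}$ without error. It satisfies (A1)–(A3). Nothing is learned after the first observation, so

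$$V(x,M)=\max\Big\{M,\ \bar x_l+\beta(1-\bar x_k)M+\beta\max\Big(\bar x_kM,\frac{\bar x_l}{1-\beta}\Big)\Big\}.$$

By (2),

$$(1-\beta)\gamma(x)=\frac{\bar x_l}{1-\beta+\beta\bar x_k}.\tag{14}$$

If $\rho(x,z)<1$, choose $k<l$ with $\bar x_k\bar z_l>0$ and $\bar x_l\bar z_k=\rho(x,z)\bar x_k\bar z_l$. Then (14) gives $\gamma(x)/\gamma(z)\to\rho(x,z)$ as $\beta\uparrow1$.

(ii) There is a $k<N$ with $\bar x_{k+1}\bar z_k<\bar x_k\bar z_{k+1}$. Equivalently, $\bar x_{k+1}z(k)<x(k)\bar z_{k+1}$, so $x(k)>0$. Put

$$c=\frac{\bar x_{k+1}}{(1-\beta)x(k)}.$$

Label the new states $-1$, $0$ and $N+1$. Let every state below $k$ move to $-1$, let $k$ move to $0$, and let every state above $k$ move to $N+1$. The sensor reports $\mathbf 1\{i\ge0\}$. Both matrices represent increasing deterministic maps, so they are TP2. The reward is $0$ at $-1$ and $0$, is $c$ at $1,\dots,N$, and is $c+1$ at $N+1$.

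Take $M=c/(1-\beta)$ and an initial distribution $v$ on $1,\dots,N$. Relative to retirement, the first period earns zero. After a low symbol it is optimal to retire. After a high symbol the state is $0$ or $N+1$, and the next symbol reveals which. Thus

$$V(v,M)-M=\beta\Big(\frac{\bar v_{k+1}}{1-\beta}-c\,v(k)\Big)^+.$$

This vanishes at $v=x$ and is positive at $v=z$. Hence $\gamma(x)\le M<\gamma(z)$.

(iii) Sufficiency is part of Theorem 4.1. For necessity, fix $i<N$ and $\lambda\in[0,1]$. Let every row of $A$ be $\pi'$, where $\pi=(e_i+e_{i+1})/2$. Let $R(j)=\mathbf 1\{j>i\}$ and $x=(1-\lambda)e_i+\lambda e_{i+1}$.

At $M=\gamma(x)$ the two terms in (1) are equal. This follows from (2) and continuity if $\gamma(x)>0$, and from nonnegativity otherwise. So $\beta H_BV(\pi,M)=M-\lambda$.

Since $A'v=\pi$ for all $v\in\mathcal X$, equation (1) becomes $V(v,M)=M+(R'v-\lambda)^+$. Therefore $H_BV(\pi,M)=M+\frac12D_i(B,\lambda)$, and

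$$(1-\beta)\gamma(x)=\lambda+\frac\beta2D_i(B,\lambda).$$

The same formula holds for $\tilde B$. The ordering of the indices thus forces $B\ge_L\tilde B$. $\square$

### 4.3. Static hidden states and a given discount factor

When $A=I$, the hidden state is an unknown parameter of the project. Let $\rho_\beta(x,z)$ be the largest $\rho\in[0,1]$ such that

$$\frac{\bar x_l}{1-\beta+\beta\bar x_k}\ge\rho\,\frac{\bar z_l}{1-\beta+\beta\bar z_k}\qquad\text{for all }k<l.\tag{15}$$

After clearing denominators, the condition $\rho_\beta=1$ is first-order dominance at $\beta=0$ and the hazard rate order at $\beta=1$. The proof below compares weighted means, in the spirit of Capéraà's [1] characterization of the hazard rate order.

**Theorem 4.3.** *Fix $\beta\in(0,1)$. If $A=I$ and (A1) and (A3) hold, then*

$$\gamma(x)\ge\rho_\beta(x,z)\,\gamma(z)\qquad\text{for all }x,z\in\mathcal X.$$

*For each $x,z$, equality holds for some such project with $\gamma(z)>0$.*

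**Proof.** Write $\rho=\rho_\beta(x,z)$. Equality is attained by a project of the form (14) if $\rho<1$, and by a constant reward if $\rho=1$.

For the inequality, assume $\rho>0$ and $0\le M<\gamma(z)$. Choose $n$ with $V_n(z,M)>M$, and take $\tau,f,h$ from Lemma 3.3. Then $\tau\ge1$, so $w=\mathbf 1-h$ is increasing with entries in $[1-\beta,1]$. Since $A=I$, we have $f(i)=w(i)R(i)/(1-\beta)$.

Let $x^w$ be the normalization of $w\odot x$. The inequality $V_n(z,M)>M$ reads $R'z^w>(1-\beta)M$. We claim that

$$R'x^w\ge\rho\,R'z^w.\tag{16}$$

Given (16), the rule $\tau$ earns more than $\rho M$ at $x$ when the retirement reward is $\rho M$. Then $\gamma(x)>\rho M$, which proves the theorem.

By linearity it suffices to prove (16) for $R(i)=\mathbf 1\{i\ge l\}$. The case $l=1$ is trivial. For $l\ge2$, put

$$G(x)=\sum_{i\ge l}w(i)x(i),\qquad E(x)=\sum_{i<l}w(i)x(i),\qquad S=\max_{k<l}\frac{1-\beta+\beta\bar x_k}{1-\beta+\beta\bar z_k}\ge1.$$

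By (15), $\bar x_j\ge\rho S\bar z_j$ for all $j\ge l$. As $w$ is positive and increasing, $G(x)\ge\rho S\,G(z)$.

Let $\hat w(i)=\min\{w(i),w(l-1)\}$. This vector is a convex combination of the constant $1-\beta$ and the vectors $1-\beta+\beta\mathbf 1\{i\ge k\}$ with $k<l$. So $\hat w'x\le S\hat w'z$, and

$$E(x)=\hat w'x-w(l-1)\bar x_l\le S\big(\hat w'z-\rho\,w(l-1)\bar z_l\big)\le S\big(E(z)+(1-\rho)G(z)\big).$$

The last step uses $w(l-1)\bar z_l\le G(z)$. The bounds on $G(x)$ and $E(x)$ give

$$\frac{G(x)}{G(x)+E(x)}\ge\rho\,\frac{G(z)}{G(z)+E(z)},$$

which is (16). $\square$

## 5. Numerical examples

All the examples have three states and can be checked by hand.

### 5.1. Information states that are not MLR comparable

Consider two identical projects with the parameters used in [10, §5.2]:

$$A=B=\begin{bmatrix}0.9&0.1&0\\0.1&0.8&0.1\\0&0.1&0.9\end{bmatrix},\qquad R=\begin{bmatrix}1\\2\\3\end{bmatrix}.$$

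Both start at $x=(\frac13,\frac13,\frac13)$. If the first is selected twice and emits the symbols $3$ and $1$, its information state becomes $z=(\frac9{26},\frac{17}{26},0)$. The states $x$ and $z$ are not MLR comparable. However, $\frac23>\frac{17}{26}$ and $\bar z_3=0$, so $x\ge_h z$. By Theorem 4.1, switching to the second project is optimal for every discount factor.

### 5.2. First-order dominance is not enough

Take the project in (14) with $k=2$, $l=3$ and $\beta=0.9$. Let $x=(\frac14,\frac12,\frac14)$ and $z=(\frac12,\frac14,\frac14)$. Although $x\ge_s z$,

$$\gamma(x)=\tfrac{100}{31}<\tfrac{50}{11}=\gamma(z).$$

The ratio is $\frac{22}{31}=\rho_\beta(x,z)$. As $\beta\uparrow1$, it tends to $\rho(x,z)=\frac23$.

### 5.3. Sensors that are not Blackwell ordered

Let $B$ and $\tilde B$ be binary sensors whose high symbol has probabilities $(0,\frac12,\frac34)$ and $(\frac14,\frac12,\frac34)$, respectively. They agree on states $2$ and $3$. On states $1$ and $2$, the sensor $\tilde B$ is obtained by flipping the output of $B$ with probability $\frac14$. Hence $B\ge_L\tilde B$.

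No single garbling turns $B$ into $\tilde B$, because an affine map that fixes $\frac12$ and $\frac34$ also fixes $0$. Nevertheless, under (A1) and (A2), replacing $\tilde B$ by $B$ never lowers the index.

**Remark 5.1.** The last two examples contradict two statements of the preprint [7].

(i) Theorem 4.3(2b) of [7] would make the value of every three-state POMDP with increasing rewards and TP2 matrices increasing in $\ge_s$. In §5.2, model retirement as an action with reward $(1-\beta)M$, identity transition matrix and an uninformative sensor. For $M=4$, the value is $4$ at $x$ and exceeds $4$ at $z$.

(ii) Theorem 3.4(1) of [7] would rank the sensors of §5.3, which meet its hypotheses, in controlled sensing problems with arbitrary increasing rewards. Take $A=I$, the uniform prior, and two actions that share one sensor and have rewards $(0,4,8)$ and $(1,1,10)$. The difference $(1,-3,2)$ is orthogonal to both columns of $B$, but has inner products $\pm\frac14$ with the columns of $\tilde B$. The optimal reward under $\tilde B$ therefore exceeds that under $B$ by $\beta/12+O(\beta^2)$. So the retirement structure is essential in Lemma 4.2.

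## 6. Conclusion

For POMDP bandits with increasing rewards and TP2 matrices, $\rho(x,z)$ is the exact worst-case ratio of the Gittins indices at $x$ and $z$. The hazard rate order on information states and Lehmann's order on sensors are precisely the orders that the index respects throughout this class. They certify opportunistic decisions for states that the MLR order cannot compare, and for projects with different parameters. For static hidden states we also found the best constant at each discount factor. We have not determined that constant for general TP2 transitions when both $\beta$ and $N$ are fixed; by Theorems 4.1 and 4.3, it lies between $\rho(x,z)$ and $\rho_\beta(x,z)$.
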